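\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Fn}[1]{\|#1\|_{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Tm}{T_{\rm mem}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

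\begin{document}

\title{On the Over-parameterization Needed to Memorize Data:\\ A Sharp Threshold for ReLU Networks in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how wide a two-layer ReLU network must be for gradient training of its hidden layer to fit $n$ arbitrary labels. The feature vectors are drawn from a bounded density on the unit sphere of $\R^d$, where $d\ge3$ is fixed. At the standard initialization scale, existing guarantees for this setting need more than $n^4$ neurons.

We show that, up to logarithmic factors, there is a sharp threshold at width $n^{(d+2)/(d-1)}$. Above it, gradient flow drives the mean absolute training error to $o(1)$ in time $\tilde O(n^{d/(d-1)})$, simultaneously for all bounded label vectors. For random labels this time is optimal at every width. Below the threshold, random labels require time $\tilde\Omega(n^{(d+2)/(d-1)})$. We also show that at width $\tilde O(n^{(d+7)/(d-1)})$ gradient descent converges linearly to zero training loss for all bounded labels. The exponent of over-parameterization needed for this guarantee is thus $1+\Theta(1/d)$. The proofs rest on lower bounds for the tangent kernel that hold on an entire large ball around the initialization.
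\end{abstract}

\section{Introduction}

Neural networks trained by first-order methods can fit labels that are pure noise \cite{ZBH17}, and in experiments they do so with few more parameters than data points \cite{OS20}. The theory asks for much more. For a two-layer network with Rectified Linear Units (ReLU) whose hidden layer is trained by gradient descent (GD), the width known to suffice for $n$ arbitrary labels is a large power of $n$ \cite{DZPS19,SoY19}, although $O(n/d)$ neurons can represent the labels \cite{BELM20}.

Su and Yang \cite{SuY19} took up this gap with the input dimension $d$ held fixed. They showed that the smallest eigenvalue of the normalized kernel matrix vanishes as $n$ grows, and they avoided this eigenvalue by restricting the labels. If the target lies in finitely many eigenspaces of the limiting integral operator, then $O(n\log n)$ neurons give training error $O(1/\sqrt n)$. This leaves open the question that motivated them, since noise spreads over the whole spectrum. How much over-parameterization does gradient training need when nothing is assumed about the labels?

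We study this question in their model. Nearly linear width turns out to be too small for fast memorization at the standard scale, but only by a factor $n^{3/(d-1)}$, and this factor is exact up to logarithms.

\paragraph{Contributions}
Let $m$ be the width and $\sigma$ the initialization scale; the standard choice is $\sigma=1$. The following summary omits logarithmic factors.
\begin{itemize}
\item Theorem \ref{thm:mem} shows that if $m\gtrsim n$ and $m\sigma^2\gtrsim n^{(d+2)/(d-1)}$, then gradient flow fits all bounded label vectors to mean absolute error $o(1)$ in time $n^{d/(d-1)}$.
\item Theorem \ref{thm:lower} and Corollary \ref{cor:time} show that all three exponents are optimal. If the first condition fails, random labels cannot be fitted. If the second fails, the time needed jumps to at least $n^{(d+2)/(d-1)}$.
\item Theorem \ref{thm:exact} shows that if $m\gtrsim n^{1+1/d}$ and $m\sigma^2\gtrsim n^{(d+7)/(d-1)}$, then GD converges linearly to zero loss. For $\sigma=1$ this lowers the best previous width that we know of by a factor $n^3$.
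\end{itemize}
The main technical result is Theorem \ref{thm:ball}. It bounds the tangent kernel from below at every point of a Frobenius ball, so no control of individual neurons along the trajectory is needed.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $\ell=\log n$ and $k=d-1$. The unit sphere of $\R^d$ is $\Sph$, and $\omega$ is the uniform probability measure on it. The symbol $\norm{\cdot}$ denotes the Euclidean or spectral norm, $\Fn{\cdot}$ the Frobenius norm, and $\norm{\cdot}_\rho$ the norm of $L^2(\rho)$. The closed ball with center $u$ and radius $s$ is $B(u,s)$. For unit vectors, $\sin(x,x')=(1-\ip{x}{x'}^2)^{1/2}$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $d$ and on the density bound $\Lambda$ below, and may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\ell$. All statements are for $n$ large in terms of $d$ and $\Lambda$. We make no attempt to optimize powers of $\ell$.

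\section{Related Work}

Convergence proofs in the neural tangent kernel regime \cite{JGH18,COB19} are usually stated through the smallest eigenvalue $\lambda_0$ of the unnormalized infinite-width kernel matrix. Du et al.\ \cite{DZPS19} need width $n^6/\lambda_0^4$, and Song and Yang \cite{SoY19} need $n^4/\lambda_0^4$. Munteanu et al.\ \cite{MOSW22} reach $n^2/\lambda_0^2$ with a paired initialization and no output normalization, which amounts to $\sigma=\sqrt m$. These results cover every dataset with $\lambda_0>0$. Ours use the randomness of the feature vectors.

Smaller widths are known when $d$ grows with $n$. Oymak and Soltanolkotabi \cite{OS20} and Razborov \cite{Raz22} treat ReLU training for $n\le d^{O(1)}$. Razborov also proves an eigenvalue bound that survives the removal of an arbitrary small set of neurons, a property that we need as well. With $\tilde O(n)$ parameters, memorization and kernel bounds are obtained in \cite{Dan20,MZ22,BAM22}. These works rely on the near orthogonality of high-dimensional data, which is absent in fixed dimension. Nguyen \cite{Ngu21} obtains linear width under initializations for which the output layer drives the training. Other results assume structured labels \cite{SuY19,JT20}.

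In fixed dimension, Karhadkar, Murray and Mont\'ufar \cite{KMM24} study the kernel at initialization. For uniform data and width $\tilde\Omega(n^{1+4/(d-1)})$, they place its smallest eigenvalue between $\tilde\Omega(n^{-4/(d-1)})$ and $\tilde O(n^{-2/(d-1)})$. Theorem \ref{thm:ball}(b) matches their upper bound, and does so at every point that training visits.

Several of our tools have earlier sources. The lower bound uses Makovoz's refinement \cite{Mak96} of Maurey's sampling argument \cite{Pis81}, and its exponent is the one suggested by the metric entropy of shallow networks \cite{SX24}. The main new point is that gradient training attains this exponent. Lemma \ref{lem:sample} adapts the use of Maurey's argument in restricted isometry proofs \cite{RV08,HR16}. Annihilating local polynomials, and bounding eigenvalues by diagonal dominance of a localized kernel, are familiar devices in scattered data approximation \cite{Wen05}.

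\section{Problem Setup and Preliminaries}

\paragraph{Data and network}
Fix $d\ge3$. The feature vectors $x_1,\dots,x_n$ are i.i.d.\ from a distribution $\rho$ on $\Sph$ with $\rho\le\Lambda\omega$. A label vector $y\in\R^n$ is \emph{admissible} if $\norm y^2\le n$; this includes every $y\in[-1,1]^n$. For even $m$, the network is
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j[\ip{w_j}{x}]_+,\qquad W=(w_1,\dots,w_m)\in\R^{d\times m},\quad a_j\in\{-1,1\}.
\]
Let $\hat y=(f_W(x_i))_{i\in[n]}$ and $r=y-\hat y$. The empirical risk and the mean absolute error are
\[
L_n(W)=\frac1{2n}\norm r^2,\qquad E_n(W)=\frac1n\norm r_1 .
\]
For labels in $[-1,1]$, the error $E_n$ bounds the empirical risk of the predictions clipped to $[-1,1]$. For labels in $\{-1,1\}$, it also bounds the fraction of misclassified points.

\paragraph{Empirical risk minimization via gradient descent}
We use the paired initialization of \cite{SuY19} with a scale $\sigma>0$. The vectors $w^0_{2j-1}\sim\mathcal N(0,\sigma^2I)$ and the uniform signs $a_{2j-1}$ are independent of each other and of the data, and $w^0_{2j}=w^0_{2j-1}$, $a_{2j}=-a_{2j-1}$. Thus $f_{W^0}=0$. Independent initialization is treated in Section \ref{sec:app}. Only $W$ is trained, and GD with stepsize $\eta$ is
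\begin{equation}\label{eq:gd}
w_j^{t+1}=w_j^t+\frac{\eta a_j}{n\sqrt m}\sum_{i=1}^n r_i(t)\,x_i\,\ind{\ip{w_j^t}{x_i}>0}.
\end{equation}

\paragraph{Matrix representation}
A \emph{pattern} of $W$ is a matrix $\xi\in[0,1]^{n\times m}$ such that $\xi_{ij}=\ind{\ip{w_j}{x_i}>0}$ whenever $\ip{w_j}{x_i}\ne0$. It defines a Jacobian $J_\xi:\R^{d\times m}\to\R^n$ and a kernel matrix:
\[
(J_\xi V)_i=\frac1{\sqrt m}\sum_j a_j\xi_{ij}\ip{v_j}{x_i},\qquad H_\xi=\frac1nJ_\xi J_\xi^\top .
\]
We have $J_\xi W=\hat y$, $\norm{J_\xi}\le\sqrt n$, and $|f_W(x)-f_{W'}(x)|\le\Fn{W-W'}$ on $\Sph$. The increment in \eqref{eq:gd} is $\frac\eta nJ_\xi^\top r(t)$. A \emph{gradient flow} is a locally Lipschitz curve $(W^t)_{t\ge0}$ starting at $W^0$ such that, for almost every $t$, $\dot W^t=\frac1nJ_\xi^\top r(t)$ for some pattern $\xi$ of $W^t$. It need not be unique, and our results apply to every such curve.

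\begin{proposition}\label{prop:basic}
Let $y$ be admissible.
\begin{enumerate}
\item[(a)] Along a gradient flow, $-\frac{\rm d}{{\rm d}t}L_n=\Fn{\dot W}^2=\frac1nr^\top H_\xi r$ almost everywhere. Moreover, $\Fn{W^t-W^0}^2\le tL_n(W^0)\le t/2$ and $\Fn{W^t}^2\le\Fn{W^0}^2+t$.
\item[(b)] GD with $\eta\le1$ satisfies $\Fn{W^t}^2\le\Fn{W^0}^2+\eta t$.
\item[(c)] Every sequence of stepsizes tending to $0$ has a subsequence along which the curves $s\mapsto W^{\lfloor s/\eta\rfloor}$ converge locally uniformly to a gradient flow.
\end{enumerate}
\end{proposition}
These standard facts are proved in Appendix \ref{app:basic}.

\section{Main Results}

Section \ref{sec:lower} shows what a network needs in order to fit noise. Section \ref{sec:upper} shows that gradient training needs no more.

\subsection{Necessary over-parameterization}\label{sec:lower}

By \emph{random labels} we mean i.i.d.\ uniform signs, independent of everything else.

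\begin{theorem}\label{thm:lower}
Let the labels be random. With probability $1-O(1/n)$, if some $W$ has $E_n(W)\le1/4$, then $m\ge cn/\ell$, and every such $W$ satisfies
\[
\Fn{W}^2\ge c\,(n/\ell)^{\frac{d+2}{d-1}},\qquad \Fn{W-W^0}^2\ge c\,(n/\ell)^{\frac d{d-1}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Define the \emph{memorization time} of a gradient flow as $\Tm=\inf\{t:E_n(W^t)\le1/4\}$. When $m\ge cn/\ell$, a chi-square bound gives $\Fn{W^0}^2\le2dm\sigma^2$ with probability $1-O(1/n)$. Combining Theorem \ref{thm:lower} with Proposition \ref{prop:basic} therefore gives the following.

\begin{corollary}\label{cor:time}
For random labels, with probability $1-O(1/n)$, every gradient flow satisfies:
\begin{enumerate}
\item[(a)] $\Tm\ge c(n/\ell)^{d/(d-1)}$, whatever $m$ and $\sigma$ are;
\item[(b)] $\Tm=\infty$ if $m<cn/\ell$;
\item[(c)] $\Tm\ge c(n/\ell)^{(d+2)/(d-1)}$ if $m\sigma^2\le c(n/\ell)^{(d+2)/(d-1)}$.
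\end{enumerate}
Parts (b) and (c) also hold for GD with any $\eta\le1$, with time measured by $\eta t$.
\end{corollary}

\subsection{Sufficient over-parameterization}\label{sec:upper}

We first state the kernel bounds. They involve neither the labels nor the training algorithm. Put
\[
\lambda=n^{-2/(d-1)}/\ell .
\]

\begin{theorem}[Kernel bounds on a ball]\label{thm:ball}
Each of the following holds with probability $1-O(1/\ell)$.
\begin{enumerate}
\item[(a)] Let $m\ge n\ell^{22}$. For every $W$ with $\Fn{W-W^0}^2\le m\sigma^2n^{-2/(d-1)}\ell^{-81}$, every pattern $\xi$ of $W$ and every $r\in\R^n$,
\begin{equation}\label{eq:l1}
\Big(\frac{\norm r_1}{n}\Big)^2\le Cn^{\frac1{d-1}}\ell^{13}\,r^\top H_\xi r+C\ell^{-5}\,\frac{\norm r^2}{n}.
\end{equation}
\item[(b)] Let $m\ge n^{1+1/d}\ell^3$. For every $W$ with $\Fn{W-W^0}^2\le m\sigma^2n^{-6/(d-1)}\ell^{-14}$ and every pattern $\xi$ of $W$, we have $\lambda_{\min}(nH_\xi)\ge\lambda$. More precisely, for every $r\in\R^n$,
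\begin{equation}\label{eq:l2}
\frac1m\sum_{j:\norm{w_j}\ge\sigma/4}\Big\|\sum_i r_i\xi_{ij}x_i\Big\|^2\ge\lambda\norm r^2 .
\end{equation}
\end{enumerate}
\end{theorem}

Theorem \ref{thm:ball} is proved in Appendix \ref{app:ball}; here is the idea. Suppose that each neuron turns by an angle $\gamma$. The usual entrywise estimate bounds the change in $nH_\xi$ by $O(n\gamma)$, and the factor $n$ is what forces large widths. This factor comes from the low frequencies, that is, from the top eigenspaces of the integral operator. We remove them before comparing kernels.

To do so, we group neurons whose directions lie within a small distance $\tau$ into \emph{stencils} of bounded size. Within a stencil we combine the activations with coefficients that annihilate polynomials of degree $d$. The integral operator of the resulting features has norm $O(\tau^d)$. The coefficients are recomputed from the current positions of the neurons, so this bound survives when they move. A sampling inequality then shows that the motion perturbs the feature matrix by $O(n\tau^d+\gamma\ell^3)$ in squared norm, even though it depends on the data. The factor $n$ no longer multiplies $\gamma$. The few stencils containing a neuron that has moved far are discarded.

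\begin{theorem}[Memorization at the threshold]\label{thm:mem}
Suppose that
\[
m\ge n\ell^{22}\qquad\text{and}\qquad m\sigma^2\ge n^{\frac{d+2}{d-1}}\ell^{100},
\]
and let $T=n^{d/(d-1)}\ell^{18}$. With probability $1-O(1/\ell)$, for every admissible $y$ and every gradient flow,
\begin{equation}\label{eq:mem}
\frac1T\int_0^TE_n(W^t)\dd t<\frac1{\log n}.
\end{equation}
In particular $\Tm\le T$. On the same event, for every admissible $y$, the GD curve $t\mapsto W^{\lfloor t/\eta\rfloor}$ satisfies \eqref{eq:mem} for all sufficiently small $\eta$.
\end{theorem}

The labels may be chosen after seeing the feature vectors and the initialization. By Corollary \ref{cor:time}, none of the three powers of $n$ in Theorem \ref{thm:mem} can be lowered. With somewhat more neurons, every label is fitted exactly.

\begin{theorem}[Zero training loss]\label{thm:exact}
Suppose that
\[
m\ge n^{1+\frac1d}\ell^3\qquad\text{and}\qquad m\sigma^2\ge n^{\frac{d+7}{d-1}}\ell^{16}.
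\]
With probability $1-O(1/\ell)$, the following holds for every admissible $y$ and all $t\ge0$. Every gradient flow satisfies $\norm{r(t)}\le e^{-\lambda t/n}\norm y$, and GD with any stepsize $\eta\le\lambda n^{-3/2}$ satisfies
\[
\norm{r(t)}\le4\exp\Big(-\frac{\eta\lambda t}{50n}\Big)\norm y .
\]
\end{theorem}

Theorems \ref{thm:mem} and \ref{thm:exact} are proved in Appendices \ref{app:mem} and \ref{app:exact}.

\begin{remark}[What remains open]
The sharp threshold concerns the mean absolute error, and Theorem \ref{thm:mem} gives no explicit stepsize. For zero loss there is a gap. The conclusion of Theorem \ref{thm:exact} implies $\Tm=\tilde O(n^{(d+1)/(d-1)})$, so by Corollary \ref{cor:time}(c) the exponent of $m\sigma^2$ that it requires lies between $\frac{d+2}{d-1}$ and $\frac{d+7}{d-1}$. We do not determine this exponent. We also do not decide whether training below the threshold eventually succeeds; we prove only that it cannot be fast.
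\end{remark}

\section{Application to Standard Initialization}\label{sec:app}

Taking $\sigma=1$ gives the network and initialization of \cite{SuY19}. Corollary \ref{cor:time} and Theorem \ref{thm:mem} then yield a phase transition in the width.

\begin{corollary}\label{cor:phase}
Let $\sigma=1$ and $m=2\lceil n^\alpha\rceil$ for a fixed $\alpha>0$, and let the labels be random. With probability $1-o(1)$, every gradient flow satisfies
\[
\Tm=\begin{cases}
\infty,&\alpha<1,\\[2pt]
\tilde\Omega\big(n^{\frac{d+2}{d-1}}\big),&1\le\alpha<\frac{d+2}{d-1},\\[2pt]
\tilde\Theta\big(n^{\frac d{d-1}}\big),&\alpha>\frac{d+2}{d-1}.
\end{cases}
\]
\end{corollary}

At the critical width, the exponent of the training time drops by at least $2/(d-1)$. Further neurons do not lower it. The obstruction in the middle range is the size of the initial weights. Indeed, by Theorem \ref{thm:mem}, $\tilde O(n)$ parameters achieve the optimal time once $\sigma$ is raised to $\tilde\Theta(n^{3/(2d-2)})$.

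The threshold does not come from the pairing of neurons.

\begin{corollary}\label{cor:iid}
Let all $w_j^0\sim\mathcal N(0,I)$ and all uniform signs $a_j$ be independent. Then Corollary \ref{cor:time}(b),(c) and Theorem \ref{thm:mem} hold with $\sigma=1$. Theorem \ref{thm:exact} holds for $m\ge n^{(d+7)/(d-1)}\ell^{17}$, with $\norm{r(0)}$ in place of $\norm y$.
\end{corollary}
The proof is in Appendix \ref{app:iid}.

\newpage
\begin{center}\bf\Large Appendices\end{center}
\appendix

\section{Proof of Proposition \ref{prop:basic}}\label{app:basic}

(a) The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set. Hence $\frac{\rm d}{{\rm d}t}[\ip{w_j}{x_i}]_+=\xi_{ij}\ip{\dot w_j}{x_i}$ for almost every $t$, whichever pattern is used. So $\dot r=-J_\xi\dot W$, which gives the identity. Integrating it gives $\int_0^\infty\Fn{\dot W}^2\le L_n(W^0)\le1/2$, and Cauchy--Schwarz bounds the displacement. Finally, $\frac{\rm d}{{\rm d}t}\Fn W^2=\frac2n\ip r{\hat y}\le\frac1n\norm y^2\le1$.

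(b) One step changes $\Fn W^2$ by
\[
\frac{2\eta}n\ip r{\hat y}+\frac{\eta^2}{n^2}\Fn{J_\xi^\top r}^2\le\frac\eta n\big(2\ip r{\hat y}+\norm r^2\big)=\frac\eta n\big(\norm y^2-\norm{\hat y}^2\big)\le\eta .
\]

(c) By (b), on a bounded time interval the iterates are bounded and their increments are at most a constant times $\eta$. Pass to a subsequence along which the curves converge locally uniformly (Arzel\`a--Ascoli) and the patterns converge weak-$*$ in $L^\infty$. Near a time at which the limit has $\ip{w_j}{x_i}\neq0$, the corresponding indicators are eventually constant. So the limit of the patterns is almost everywhere a pattern of the limit curve. Passing to the limit in the summed form of \eqref{eq:gd} gives the flow equation. \qed

\section{Uniform Bounds over the Sample}

Let $\cT_K$ be the class of functions
\[
F(x)=\sum_{p=1}^K\ind{\ip{z_p}x>0}\,(\ip{v_p}x+b_p),\qquad z_p,v_p\in\R^d,\ b_p\in\R .
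\]
On $2n$ given points, the $K$ indicators take at most $(2n+1)^{dK}$ joint values, by Sauer's lemma. Once these are fixed, the functions $F-t$ lie in a linear space of dimension at most $(d+1)K+1$. A second use of Sauer's lemma shows that
\begin{equation}\label{eq:count}
\text{the sets $\{F>t\}$, for $F\in\cT_K$ and $t\in\R$, have at most $n^{CK}$ traces on any $2n$ points.}
\end{equation}
We also use the following consequence of the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL05}, valid for any sampling distribution. If a class of sets has at most $\Pi$ traces on any $2n$ points, then with probability at least $1-\beta$ every set $A$ in the class satisfies
\begin{equation}\label{eq:vc}
\#\{i:x_i\in A\}\le2n\rho(A)+4\log(4\Pi/\beta).
\end{equation}
From now on $q=\binom{2d}d+1$.

\begin{lemma}\label{lem:sample}
With probability at least $1-1/n$, the feature vectors have the following properties.
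\begin{enumerate}
\item[(a)] For all $u\in\Sph$ and $s\ge0$, $\#\{i:|\ip u{x_i}|\le s\}\le C(ns+\ell)$.
\item[(b)] For all $N$, all $g_1,\dots,g_N\in\cT_{2q}$ and all unit $v\in\R^N$, the function $F=\sum_\nu v_\nu g_\nu$ satisfies
\[
\sum_{i=1}^nF(x_i)^2\le Cn\norm F_\rho^2+C\ell^3\sup_{x\in\Sph}\sum_\nu g_\nu(x)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:vc} for slabs with $\beta=n^{-2}$, since such a slab has $\rho$-measure at most $Cs$.

For (b), let $t$ range over the powers of $2$ in $[1/n,1]$, and put $K_t=128/t^2$ and $L=\lceil8\ell\rceil$. For each $t$ consider the sets
\begin{equation}\label{eq:major}
A=\{x:\ |F_p(x)|>3t/4\text{ for more than half of the }p\in[L]\},\qquad F_1,\dots,F_L\in\cT_{2qK_t}.
\end{equation}
By \eqref{eq:count}, this class has $\log\Pi\le Ct^{-2}\ell^2$. We work on the event that \eqref{eq:vc} holds with $\beta=n^{-2}$ for these $O(\ell)$ classes, and we fix the sample.

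By scaling, assume $\sum_\nu g_\nu^2\le1$ on $\Sph$, so that $|F|\le1$. If $\nu$ is drawn with probability $v_\nu^2$, then $g_\nu(x)/v_\nu$ has mean $F(x)$ and variance at most $1$. Let $F_1,\dots,F_L$ be independent averages of $K_t$ such draws. For fixed $x$, Chebyshev's inequality gives $|F_p(x)-F(x)|\le t/4$ with probability at least $7/8$. Let $Z$ be the set of $x$ at which this fails for at least half of the $p$. By Hoeffding's inequality, each $x$ lies in $Z$ with probability at most $n^{-2}$. So $\#\{i:x_i\in Z\}+n\rho(Z)$ has mean less than $1$, and for some outcome of the draws, $Z$ contains no $x_i$ and $\rho(Z)\le1/n$.

Take the set $A$ of \eqref{eq:major} for this outcome. Outside $Z$, we have $\{|F|>t\}\subseteq A\subseteq\{|F|>t/2\}$. Hence
\[
\#\{i:|F(x_i)|>t\}\le2n\rho(|F|>t/2)+Ct^{-2}\ell^2 .
\]
Insert this into $\sum_iF(x_i)^2\le4/n+\sum_t4t^2\,\#\{i:|F(x_i)|>t\}$. There are $O(\ell)$ values of $t$, and $\sum_tt^2\rho(|F|>t/2)\le C\norm F_\rho^2$. This proves (b).
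\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $K=\lfloor c_0n/\ell\rfloor$. If $\frac1n\sum_i|y_i-F(x_i)|\le1/3$, then $\ind{F(x_i)>0}$ differs from $\ind{y_i=1}$ for at most $n/3$ indices. For a fixed trace this has probability at most $e^{-n/18}$. By \eqref{eq:count}, if $c_0$ is small, then with probability at least $1-1/n$,
\begin{equation}\label{eq:nofit}
\text{no $F\in\cT_{2K}$ has mean absolute error at most $1/3$.}
\end{equation}
Assume \eqref{eq:nofit} and Lemma \ref{lem:sample}(a), and let $E_n(W)\le1/4$. Since $f_W\in\cT_m$, we get $m>2K$.

Choose a $\tau$-net of $\Sph$ with at most $K$ points, where $\tau=CK^{-1/k}$, and let $u(z)$ be a net point nearest to $z$. Suppose that
\begin{equation}\label{eq:rep}
f_W(x)=A\,\E\big[\ind{\ip zx>0}\ip vx\big]
\end{equation}
for a number $A\ge0$ and a random pair $(z,v)$ of unit vectors. Put
\[
e_{z,v}(x)=\big(\ind{\ip zx>0}-\ind{\ip{u(z)}x>0}\big)\ip vx .
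\]
Then $f_W=f_0+A\,\E e_{z,v}$, where $f_0\in\cT_K$ uses only the indicators of net points. Where $e_{z,v}(x)\ne0$, we have $|\ip zx|\le\tau$. Since $n\tau\ge\ell$, Lemma \ref{lem:sample}(a) gives $\frac1n\sum_ie_{z,v}(x_i)^2\le C\tau^b$, with $b=1$ in general and $b=3$ if $v=\pm z$.

Replace $\E e_{z,v}$ by an average of $K$ independent copies. The result is a random $F\in\cT_{2K}$ with
\[
\E\,\frac1n\sum_i(F(x_i)-f_W(x_i))^2\le CA^2\tau^b/K .
\]
By \eqref{eq:nofit}, the left side is at least $(1/3-1/4)^2$. Therefore $A^2\ge cK^{1+b/k}$.

The definition of $f_W$ is a representation \eqref{eq:rep} with $v=\pm z$ and $A=m^{-1/2}\sum_j\norm{w_j}\le\Fn W$. This gives the first inequality. Next put $\Delta_j=w_j-w_j^0$. Since $f_{W^0}=0$,
\[
f_W(x)=\frac1{\sqrt m}\sum_j\int_0^1\ind{\ip{w_j^0+s\Delta_j}x>0}\,\ip{a_j\Delta_j}x\dd s .
\]
This is a representation with $A\le\Fn{W-W^0}$, and it gives the second inequality. \qed

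\section{Proof of Theorem \ref{thm:ball}}\label{app:ball}

The proof uses a stencil size $\tau$ and a tolerance $\gamma$. Their values differ in the two parts, but always satisfy
\begin{equation}\label{eq:param}
\ell/n\le\tau\le10^{-3},\qquad n^{-2}\le\gamma\le\tau,\qquad m\ge\ell^2\max\{\tau^{-k},\gamma^{-1}\}.
\end{equation}
Let $\cU$ be a maximal $\tau$-separated subset of $\Sph$, and let $M=|\cU|$. Volume comparison gives $c\tau^{-k}\le M\le C\tau^{-k}$. It also shows that, for each $x\in\Sph$, at most $C\tau M$ points $u\in\cU$ have $|\ip ux|\le5\tau$, and that at most $Cs^k$ have $\sin(u,x)\le s\tau$ when $s\ge1$.

\subsection{Stencils}

A \emph{stencil} $\bz=(u;z_1,\dots,z_q)$ consists of a center $u\in\cU$ and nodes $z_p\in B(u,5\tau)$. In a \emph{random stencil}, $u$ is uniform on $\cU$ and the nodes are i.i.d.\ uniform on $B_u:=B(u,4\tau)$.

Let $\cP$ be the space of polynomials on $\R^d$ of degree at most $d$. Its dimension is $q-1$. Fix a basis $P_1,\dots,P_{q-1}$ that is orthonormal for the uniform distribution on $B(0,1)$. With $\bar z_p=(z_p-u)/(4\tau)$, define coefficients $b_p(\bz)$ by
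\begin{equation}\label{eq:det}
\sum_{p=1}^qb_p(\bz)\,t_p=\det\big[\,t_p,\ P_1(\bar z_p),\ \dots,\ P_{q-1}(\bar z_p)\,\big]_{p\in[q]}\qquad\text{for all }t\in\R^q .
\end{equation}
They are fixed polynomials in the $\bar z_p$. So they are bounded by $C$ and are $(C/\tau)$-Lipschitz in the nodes. By \eqref{eq:det}, $\sum_pb_p(\bz)P(z_p)=0$ for every $P\in\cP$. The feature of the stencil is
\[
\psi_\bz(x)=\sum_{p=1}^qb_p(\bz)\,\ind{\ip{z_p}x>0}.
\]
If $|\ip ux|>5\tau$, all the indicators agree. Since $\sum_pb_p=0$, it follows that
\begin{equation}\label{eq:supp}
|\psi_\bz(x)|\le C\,\ind{|\ip ux|\le5\tau}.
\end{equation}
Suppose that $\bz'$ has the same center and $\norm{z_p'-z_p}\le\gamma$ for all $p$. Changing first the coefficients and then the indicators gives
\begin{equation}\label{eq:move}
|\psi_{\bz'}(x)-\psi_\bz(x)|\le C\frac\gamma\tau\ind{|\ip ux|\le5\tau}+C\,\ind{\min_p|\ip{z_p}x|\le\gamma}.
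\end{equation}

\begin{lemma}\label{lem:decay}
Any two stencils $\bz,\bz'$ with centers $u,u'$ satisfy
\[
\Big|\int\psi_\bz\psi_{\bz'}\dd\omega\Big|\le C\tau\big(1+\sin(u,u')/\tau\big)^{-d}.
\]
\end{lemma}

\begin{proof}
Let $D=\sin(u,u')$. If $D\le100\tau$, the claim follows from \eqref{eq:supp}. Otherwise we use
\[
\int\ind{\ip zx>0}\ind{\ip{z'}x>0}\dd\omega(x)=\frac12-\frac{\angle(z,z')}{2\pi}.
\]
Fix a node $z'$ of $\bz'$. For $z\in B(u,5\tau)$, let $z_\parallel\in\R$ be the coordinate of $z$ along $z'$ and let $z_\perp$ be the orthogonal part. Then $\norm{z_\perp}\ge D-15\tau\ge D/2$ and $\angle(z,z')=\arg(z_\parallel+\mathrm i\norm{z_\perp})$. The derivatives of $\arg$ up to order $d+1$ are bounded here, because $\norm z\ge1/2$. The derivatives of $\norm{z_\perp}$ of order $s\geq 1$ are $O(D^{1-s})$. By the chain rule, the derivatives of $\angle(\cdot,z')$ of order $d+1$ are $O(D^{-d})$.

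So $\angle(\cdot,z')$ is within $C\tau^{d+1}D^{-d}$ of its Taylor polynomial of degree $d$ on $B(u,5\tau)$. The coefficients $b_p(\bz)$ annihilate this polynomial. Summing over the nodes $z'$ finishes the proof.
\end{proof}

The next lemma shows that stencil features still distinguish separated points.

\begin{lemma}\label{lem:sep}
Let $\delta\le\tau$, and let $(x_i)$ be any finite family in $\Sph$ with $\sin(x_i,x_{i'})\ge\delta$ for $i\ne i'$. For a random stencil $\bz$ and every vector $r$,
\[
\E\Big(\sum_ir_i\psi_\bz(x_i)\Big)^2\ge c\,\delta\norm r^2 .
\]
In particular, $\E\psi_\bz(x)^2\ge c\tau$ for every $x\in\Sph$.
\end{lemma}

\begin{proof}
Let $g(z)=\sum_ir_i\ind{\ip z{x_i}>0}$, and let $Q_u$ be the minimum over $P\in\cP$ of the average of $(g-P)^2$ on $B_u$. For i.i.d.\ points $z_p$ and functions $h_1,\dots,h_q$, expanding the determinants gives Andr\'eief's identity $\E\det[h_s(z_p)]^2=q!\det[\E h_sh_{s'}]$. We apply it to \eqref{eq:det} with $t_p=g(z_p)$. The polynomials are orthonormal, so the Gram determinant equals $Q_u$. Thus
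\begin{equation}\label{eq:andreief}
\E\Big(\sum_ir_i\psi_\bz(x_i)\Big)^2=\frac{q!}M\sum_{u\in\cU}Q_u .
\end{equation}

We bound the right side by filtering $g$. Take a nonzero smooth radial function $\varphi_0\ge0$ supported in $B(0,1)$, and let $\varphi$ be its $d$-fold Laplacian. Put $h=c_1\delta$ for a small constant $c_1$, and $\varphi_h=h^{-d}\varphi(\cdot/h)$. Convolution with $\varphi_h$ annihilates $\cP$, and
\[
(\varphi_h*g)(z)=\sum_ir_i\,\zeta(\ip z{x_i}/h),
\]
where $\zeta$ is the derivative of order $2d-1$ of the one-dimensional marginal of $\varphi_0$. The function $\zeta$ is nonzero, is supported in $[-1,1]$, and is orthogonal to polynomials of degree less than $d$. Fix a nonzero smooth radial function $0\le\chi\le1$ supported in $\{1\le\norm z\le2\}$, and let $I=\int\chi\,(\varphi_h*g)^2\dd z$.

\emph{Upper bound on $I$.} Let $t\in[1,3]$. Dilations preserve both $g$ and $\cP$, and $h\le\tau$. Subtracting the best polynomial on $tB_u$ and using Young's inequality gives $\int_{tB(u,2\tau)}(\varphi_h*g)^2\le C\tau^dQ_u$. Each $z$ in the support of $\chi$ lies in $tB(u,2\tau)$ for all $t\in[\norm z,(1+\tau)\norm z]$, where $u$ is a net point nearest to $z/\norm z$. Summing over $u$ and integrating over $t$, we get $\tau I\le C\tau^d\sum_uQ_u$. Hence $I\le\frac CM\sum_uQ_u$.

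\emph{Lower bound on $I$.} We have $I=\sum_{i,i'}r_ir_{i'}I_{ii'}$, where
\[
I_{ii'}=\int\chi(z)\,\zeta(\ip z{x_i}/h)\,\zeta(\ip z{x_{i'}}/h)\dd z .
\]
The one-dimensional marginal of $\chi$ is positive near $0$, so $I_{ii}\ge ch$. For $i\ne i'$ let $D=\sin(x_i,x_{i'})$, and choose coordinates with $x_i=e_1$ and $x_{i'}=\alpha e_1+De_2$. The integral over the second coordinate runs over an interval of length $2h/D$. Subtracting the Taylor polynomial of $\chi$ of degree $d-1$ in that coordinate bounds it by $C(h/D)^{d+1}$. The first coordinate is confined to $[-h,h]$, so $|I_{ii'}|\le Ch(h/D)^{d+1}$.

For $s\ge1$, at most $Cs^k$ indices $i'$ have $D\le s\delta$. Hence $\sum_{i'\ne i}|I_{ii'}|\le Cc_1^{d+1}h$. For small $c_1$, diagonal dominance gives $I\ge ch\norm r^2$. Together with \eqref{eq:andreief}, this proves the first claim. The second is the case of one point with $\delta=\tau$.
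\end{proof}

\subsection{Finding stencils in the network}

\begin{lemma}\label{lem:couple}
Assume \eqref{eq:param}. There is an integer $N$ with $cm\le N\le m$ and a coupling of $W^0$ with i.i.d.\ random stencils $\bz_1,\dots,\bz_N$, all independent of the data, such that with probability $1-O(1/n)$:
\begin{enumerate}
\item[(a)] distinct neurons $j$ can be assigned to the $qN$ nodes $z$ so that $w_j^0=\beta_jz$ with $\beta_j\ge\sigma/2$;
\item[(b)] each $u\in\cU$ is the center of at most $2N/M$ stencils;
\item[(c)] for every $x\in\Sph$, at most $C\gamma N$ stencils have a node $z$ with $|\ip zx|\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be uniform on $\cU$ and $z$ uniform on $B_u$. The balls $B_u$ have bounded overlap, so $z$ has Lebesgue density at most $C/\tau$, supported within $4\tau$ of the sphere. Hence the law of $z/\norm z$ is at most $C\omega$. Let $\varrho$ be an independent copy of the norm of a standard Gaussian vector, conditioned to be at least $1$. The law of $\sigma\varrho z/\norm z$ is then at most $C$ times $\mathcal N(0,\sigma^2I)$.

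We may therefore generate each of the $m/2$ independent neurons as follows. With a constant probability $c_2$, it receives a uniform mark $u$ and equals $\sigma\varrho z/\norm z$ with $z$ uniform on $B_u$. Otherwise it is drawn from the remaining part of the Gaussian law. For each $u$, prepare an infinite i.i.d.\ list of uniform points of $B_u$, and let the neurons marked $u$ read their points $z$ from it in order.

Put $N=\lfloor c_2m/(8q)\rfloor$ and draw $N$ uniform centers, independently of everything else. The stencils with center $u$ read their nodes from the start of the same list, $q$ at a time. They are i.i.d.\ random stencils. Since $m/M\ge c\ell^2$ and $M\le n^C$, Chernoff's bound shows that with probability $1-O(1/n)$ every $u$ is the center of at most $2N/M$ stencils and marks at least $c_2m/(4M)\ge2qN/M$ neurons. This gives (a) and (b).

By the density bound, a node lies in a given slab $|\ip zx|\le\gamma$ with probability at most $C\gamma$. For each $p\in[q]$, apply \eqref{eq:vc} to the $p$-th nodes of the $N$ stencils. Every such slab then contains at most $C(\gamma N+\log N+\ell)$ nodes. By \eqref{eq:param} this is at most $C\gamma N$, which gives (c).
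\end{proof}

Let $\phi(x)=N^{-1/2}(\psi_{\bz_\nu}(x))_{\nu\in[N]}$, and let $\Psi$ be the $N\times n$ matrix with columns $\phi(x_i)$. For $\cD\subseteq[N]$, let $\Psi_\cD$ be $\Psi$ with the rows outside $\cD$ set to zero. On the event of Lemma \ref{lem:couple}, part (b) and \eqref{eq:supp} give
\begin{equation}\label{eq:diagup}
\sup_{x\in\Sph}\norm{\phi(x)}^2\le C\tau .
\end{equation}
Now let $\bz_\nu'$ be \emph{any} stencils with the same centers as the $\bz_\nu$. By Lemma \ref{lem:decay} and $d>k$, the absolute row sums of their Gram matrix in $L^2(\omega)$ are at most $C\tau N/M\le C\tau^dN$. Since $\rho\le\Lambda\omega$,
\begin{equation}\label{eq:pop}
\Big\|N^{-1/2}\sum_\nu v_\nu\psi_{\bz'_\nu}\Big\|_\rho^2\le C\tau^d\norm v^2\qquad\text{for all }v\in\R^N .
\end{equation}

\subsection{Bounding the perturbation}

For a pattern $\xi$ of $W$, put
\[
S_\xi(r)=\frac1m\sum_{j:\norm{w_j}\ge\sigma/4}\Big(\sum_ir_i\xi_{ij}\Big)^2 .
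\]
For $s\in[d]$, let $r^{(s)}$ be the vector with entries $r_i\ip{x_i}{e_s}$. The left side of \eqref{eq:l2} equals $\sum_sS_\xi(r^{(s)})$, and
\begin{equation}\label{eq:coord}
\sum_sS_\xi(r^{(s)})\le n\,r^\top H_\xi r,\qquad\sum_s\|r^{(s)}\|^2=\norm r^2,\qquad\sum_s\|r^{(s)}\|_1\ge\norm r_1 .
\end{equation}
So it suffices to bound $S_\xi$ from below.

\begin{lemma}\label{lem:pert}
On the events of Lemmas \ref{lem:sample} and \ref{lem:couple}, every $\cD\subseteq[N]$ satisfies
\begin{equation}\label{eq:del}
\norm{\Psi_\cD}^2\le Cn\tau^d+C\ell^3\min\{\tau,|\cD|/N\}.
\end{equation}
Moreover, for every $W$ there is a set $\cD\subseteq[N]$ with
\begin{equation}\label{eq:size}
\frac{|\cD|}N\le\frac{C\Fn{W-W^0}^2}{m\sigma^2\gamma^2}
\end{equation}
such that, for every pattern $\xi$ of $W$ and every $r\in\R^n$,
\begin{equation}\label{eq:transfer}
\norm{\Psi_{\cD^c}r}^2\le CS_\xi(r)+C(n\tau^d+\gamma\ell^3)\norm r^2 .
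\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:del}, apply Lemma \ref{lem:sample}(b) to $g_\nu=N^{-1/2}\psi_{\bz_\nu}$, $\nu\in\cD$. Its left side is $\|\Psi_\cD^\top v\|^2$. The terms on the right are bounded by \eqref{eq:pop}, \eqref{eq:diagup} and $g_\nu^2\le C/N$.

Given $W$, move the node assigned to neuron $j$ from $z=w_j^0/\beta_j$ to $z'=w_j/\beta_j$. Let $\cD$ consist of the stencils in which some node moves by more than $\gamma$. Each of them has its own neuron with $\|w_j-w_j^0\|>\sigma\gamma/2$, and this gives \eqref{eq:size}. For $\nu\notin\cD$ the moved nodes form a stencil $\bz'_\nu$ with the same center, and its neurons $j(\nu,1),\dots,j(\nu,q)$ have norm at least $\sigma/4$. Define two matrices whose rows in $\cD$ vanish, and whose other entries are
\[
\Psi'_{\nu i}=N^{-1/2}\psi_{\bz'_\nu}(x_i),\qquad\Psi''_{\nu i}=N^{-1/2}\sum_pb_p(\bz'_\nu)\,\xi_{i,j(\nu,p)} .
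\]
The neurons are distinct and the coefficients are bounded, so $\norm{\Psi''r}^2\le CS_\xi(r)$.

The entries of $\Psi''-\Psi'$ are $O(N^{-1/2})$, and they vanish unless $x_i$ is orthogonal to a node of $\bz'_\nu$. Each row has at most $C\ell$ nonzero entries, by Lemma \ref{lem:sample}(a). Each column has at most $C\gamma N$, by Lemma \ref{lem:couple}(c). The squared spectral norm is at most the product of the largest absolute row and column sums, so $\norm{\Psi''-\Psi'}^2\le C\gamma\ell$.

Finally, let $g_\nu=N^{-1/2}(\psi_{\bz'_\nu}-\psi_{\bz_\nu})\in\cT_{2q}$ for $\nu\notin\cD$. By \eqref{eq:move} and Lemma \ref{lem:couple}(b),(c), we have $\sum_\nu g_\nu(x)^2\le C(\gamma^2/\tau+\gamma)\le C\gamma$ for every $x$. Lemma \ref{lem:sample}(b), with \eqref{eq:pop} applied to both families of stencils, gives $\norm{\Psi'-\Psi_{\cD^c}}^2\le C(n\tau^d+\gamma\ell^3)$. The triangle inequality now yields \eqref{eq:transfer}.
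\end{proof}

\subsection{Finishing the proof of part (a)}

Choose
\[
\tau^{-k}=n\ell^{20},\qquad\gamma=\tau\ell^{-20},\qquad\theta=\ell^{-20}.
\]
Then \eqref{eq:param} holds, $n\tau^d=\tau\ell^{-20}$, and $\tau^{-1}\le n^{1/k}\ell^{10}$ because $k\ge2$. For $W$ in the stated ball, \eqref{eq:size} gives $|\cD|/N\le C\ell^{-21}\le\theta$. By \eqref{eq:del}, $\norm\Psi^2\le C\tau\ell^3$. We need three more properties of $\Psi$, none of which involves $W$.

\emph{The diagonal.} Given the data, $\norm{\phi(x_i)}^2$ is an average of $N$ bounded i.i.d.\ variables. Their mean is at least $c\tau$ by Lemma \ref{lem:sep}, and $N\tau\ge c\ell^2$. By Chernoff's bound, with probability $1-O(1/n)$,
\begin{equation}\label{eq:diaglow}
\norm{\phi(x_i)}^2\ge c\tau\qquad\text{for all }i\in[n].
\end{equation}

For the other two properties, fix stencils satisfying Lemma \ref{lem:couple} and take expectations over the data. Let $V\subseteq\R^N$ be bounded, let $I\subseteq[n]$, and let $\varepsilon_i$ be independent uniform signs. Symmetrization, the contraction principle \cite[Chapter 4]{LT91} for the map $t\mapsto|t|$, and \eqref{eq:pop} give
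\begin{equation}\label{eq:symm}
\E\sup_{v\in V}\sum_{i\in I}|\ip{\phi(x_i)}v|\le Cn\tau^{d/2}\sup_{v\in V}\norm v+2\,\E\sup_{v\in V}\ip{Z_I}v,\qquad Z_I=\sum_{i\in I}\varepsilon_i\phi(x_i).
\end{equation}
Note that $n\tau^{d/2}=\sqrt{n\tau}\,\ell^{-10}$.

\emph{Small sets of rows.} Let $V$ be the set of unit vectors with at most $\theta N$ nonzero entries, and let $\Gamma_1=\sup_{v\in V}\|\Psi^\top v\|_1$. By H\"older's inequality, $\ip{Z_{[n]}}v\le(\theta N)^{1/4}\|Z_{[n]}\|_4$ on $V$. By \eqref{eq:supp} and $n\tau\ge1$, each coordinate of $Z_{[n]}$ has fourth moment at most $C(n\tau/N)^2$. So \eqref{eq:symm} gives
\[
\E\Gamma_1\le C\sqrt{n\tau}\,(\ell^{-10}+\theta^{1/4})\le C\sqrt{n\tau}\,\ell^{-5}.
\]

\emph{The off-diagonal part.} Let $G$ be $\Psi^\top\Psi$ with its diagonal set to zero, and let $\Gamma_2=\sup_{\norm r\le1}\norm{Gr}_1$. If $I$ is a uniformly random subset of $[n]$ and $\Pi_I$ is the coordinate projection, then $G=4\,\E_I[\Pi_I\Psi^\top\Psi\Pi_{I^c}]$. Condition on $I$ and on $(x_i)_{i\notin I}$, and apply \eqref{eq:symm} with $V=\{\Psi\Pi_{I^c}r:\norm r\le1\}$. After averaging, we obtain
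\[
\E\Gamma_2\le Cn\tau^{d/2}\,\E\norm\Psi+8\Big(\sum_{i\ne i'}\E\ip{\phi(x_i)}{\phi(x_{i'})}^2\Big)^{1/2}.
\]
Each term in the last sum is at most $C\tau^{d+1}$, by \eqref{eq:pop} and \eqref{eq:diagup}. Also $\E\norm\Psi^2\le C\tau\ell^3$, because the event of Lemma \ref{lem:sample} fails with probability at most $1/n$ and $\norm\Psi^2\le Cn\tau$ always. Hence $\E\Gamma_2\le C\tau\sqrt n\,\ell^{-8}$.

By Markov's inequality, $\Gamma_1\le\sqrt{n\tau}\,\ell^{-4}$ and $\Gamma_2\le\tau\sqrt n\,\ell^{-7}$ with probability $1-O(1/\ell)$. We work on the intersection of all the events above. Given $W$, $\xi$ and $r$, take $\cD$ from Lemma \ref{lem:pert} and let $b\in\{-1,1\}^n$ be a sign vector of $r$. By \eqref{eq:diaglow},
\begin{align*}
c\tau\norm r_1\le\sum_i\norm{\phi(x_i)}^2r_ib_i
&=\ip{\Psi_{\cD^c}r}{\Psi b}+\ip{\Psi^\top\Psi_\cD r}{b}-\ip{Gr}b\\
&\le\sqrt n\norm\Psi\norm{\Psi_{\cD^c}r}+\Gamma_1\norm\Psi\norm r+\Gamma_2\norm r .
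\end{align*}
Here we used that $\Psi_\cD r$ has at most $\theta N$ nonzero entries. Divide by $\tau\sqrt n$, square, and apply \eqref{eq:transfer}:
\[
\frac{\norm r_1^2}n\le\frac{C\ell^3}\tau\norm{\Psi_{\cD^c}r}^2+C\ell^{-5}\norm r^2\le\frac{C\ell^3}\tau S_\xi(r)+C\ell^{-5}\norm r^2 .
\]
Applying this to each $r^{(s)}$ and using \eqref{eq:coord} gives \eqref{eq:l1}. \qed

\subsection{Finishing the proof of part (b)}

Choose
\begin{equation}\label{eq:paramb}
\delta^{-k}=n^2\ell,\qquad\tau^{-k}=n^{1+1/d}\ell,\qquad\gamma=\delta\ell^{-4}.
\end{equation}
Then \eqref{eq:param} holds, $\delta\le\tau$, and $n\tau^d=\delta/\ell$. A given pair of feature vectors has $\sin(x_i,x_{i'})<\delta$ with probability at most $C\delta^k$. So with probability $1-O(1/\ell)$ there is no such pair. Condition on data with this property that also satisfy Lemma \ref{lem:sample}.

The matrix $\Psi^\top\Psi$ is then a sum of $N$ i.i.d.\ positive semi-definite matrices. Each has norm at most $R=Cn\tau/N$, by \eqref{eq:supp} and Lemma \ref{lem:sample}(a). By Lemma \ref{lem:sep}, $\mu:=\lambda_{\min}(\E\Psi^\top\Psi)\ge c\delta$. The matrix Chernoff bound \cite{Tro12} states that $\lambda_{\min}(\Psi^\top\Psi)\ge\mu/2$ except with probability $ne^{-\mu/(8R)}$. Here $\mu/R\ge cN\tau^k\ell\ge c\ell^3$. So we may assume that $\norm{\Psi r}^2\ge c\delta\norm r^2$ for all $r$, and that the event of Lemma \ref{lem:couple} holds.

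Since $\gamma^3\ge n^{-6/k}\ell^{-27/2}$, \eqref{eq:size} gives $|\cD|/N\le\gamma$ for every $W$ in the stated ball. By \eqref{eq:del} and \eqref{eq:transfer},
\[
c\delta\norm r^2\le\norm{\Psi_\cD r}^2+\norm{\Psi_{\cD^c}r}^2\le CS_\xi(r)+C\frac\delta\ell\norm r^2 .
\]
Hence $S_\xi(r)\ge c\delta\norm r^2\ge\lambda\norm r^2$ for large $n$. Summing over the vectors $r^{(s)}$ gives \eqref{eq:l2}. \qed

\section{Proof of Theorem \ref{thm:mem}}\label{app:mem}

Work on the event of Theorem \ref{thm:ball}(a). The squared radius of its ball is at least $\ell T$. By Proposition \ref{prop:basic}(a), every gradient flow stays in this ball up to time $T$. The same proposition gives $\norm{r(t)}^2\le2nL_n(W^0)$ and $\int_0^Tr^\top H_\xi r\dd t\le nL_n(W^0)$. Averaging \eqref{eq:l1} over time, we get
\begin{equation}\label{eq:avg}
\frac1T\int_0^TE_n(W^t)^2\dd t\le C\Big(\frac{n^{d/(d-1)}\ell^{13}}T+\ell^{-5}\Big)L_n(W^0)\le C\ell^{-5}L_n(W^0).
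\end{equation}
Cauchy--Schwarz gives \eqref{eq:mem}. If \eqref{eq:mem} failed for GD along stepsizes tending to $0$, then Proposition \ref{prop:basic}(c) would produce a gradient flow for which it fails. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Work on the events of Theorem \ref{thm:ball}(b) and Lemma \ref{lem:sample}. Let $\cB$ be the ball in Theorem \ref{thm:ball}(b). Its radius is at least $20\sqrt{n/\lambda}$.

\subsection{Gradient flow}
While $W^t\in\cB$, we have $\Fn{\dot W}\ge\sqrt\lambda\norm r/n$. As long as $r\ne0$, Proposition \ref{prop:basic}(a) gives
\[
-\frac{\rm d}{{\rm d}t}\norm r=\frac{n\Fn{\dot W}^2}{\norm r}\ge\sqrt\lambda\,\Fn{\dot W}\ge\frac\lambda n\norm r .
\]
The first inequality bounds the length of the path by $\sqrt{n/\lambda}$, so the flow never leaves $\cB$. The second gives the rate.

\subsection{Gradient descent}
Let $\gamma$ be as in \eqref{eq:paramb}, so that $\gamma\le\lambda\ell^{-3}$. By Chernoff's bound, with probability $1-O(1/n)$, for each $i$ at most $C\gamma m$ neurons have $|\ip{w_j^0}{x_i}|\le\sigma\gamma$. For $W\in\cB$, at most $\gamma m$ neurons have moved by more than $\sigma\gamma$. Therefore
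\begin{equation}\label{eq:flips}
\text{between two points of $\cB$, at most $C\gamma m$ neurons change their activation on any given $x_i$.}
\end{equation}

A neuron near the origin can change many activations in a single step. To handle this, we measure progress after shrinking all neurons slightly.

Divide time into epochs. An epoch that starts at $t_0$ with $R=\norm{r(t_0)}$ ends at the first time the residual norm is at most $R/2$. If $R=0$, GD has stopped. Otherwise set
\[
s=\frac{\sqrt\lambda R}{16n\sqrt m},\qquad\pi(w)=\Big[1-\frac s{\norm w}\Big]_+w,\qquad\pi(0)=0 .
\]
The map $\pi$ is the proximal map of $s\norm\cdot$, so it is firmly nonexpansive:
\begin{equation}\label{eq:firm}
\ip{w'-w}{\pi(w')-\pi(w)}\ge\norm{\pi(w')-\pi(w)}^2 .
\end{equation}
Let $\tilde W^t$ have columns $\pi(w_j^t)$, and let $\tilde r(t)$ be its residual. Then
\begin{equation}\label{eq:close}
\Fn{\tilde W^t-W^t}\le\sqrt m\,s,\qquad\norm{\tilde r(t)-r(t)}\le\sqrt{\lambda/n}\,R/16 .
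\end{equation}
Write $\Delta=W^{t+1}-W^t$ and $\tilde\Delta=\tilde W^{t+1}-\tilde W^t$. We claim that every step of every epoch satisfies
\begin{equation}\label{eq:descent}
\Fn{\tilde\Delta}\ge\frac{\eta\sqrt\lambda R}{4n},\qquad\norm{\tilde r(t+1)}^2\le\norm{\tilde r(t)}^2-\frac n\eta\Fn{\tilde\Delta}^2 .
\end{equation}

\emph{Consequences of the claim.} Suppose that \eqref{eq:descent} holds for all steps before time $t$. By \eqref{eq:close}, $\norm{\tilde r(t_0)}^2\le2R^2$ and $\norm{r(t)}\le2R$. Each step lowers $\norm{\tilde r}^2$ by at least $\eta\lambda R^2/(16n)$, so an epoch has at most $32n/(\eta\lambda)$ steps. Each step also lowers it by at least $\sqrt\lambda R\Fn{\tilde\Delta}/4$, so
\[
\Fn{W^t-W^{t_0}}\le8R/\sqrt\lambda+2\sqrt m\,s\le9R/\sqrt\lambda .
\]
The value of $R$ at least halves from one epoch to the next. It follows that
\begin{equation}\label{eq:conseq}
\Fn{W^t-W^0}\le18\norm{r(0)}/\sqrt\lambda,\qquad\norm{r(t)}\le4\cdot2^{-\eta\lambda t/(32n)}\norm{r(0)} .
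\end{equation}
The second bound implies the theorem.

\emph{Proof of the claim.} We use induction on $t$. At the current step, $R/2<\norm{r(t)}\le2R$. By \eqref{eq:gd} and the bound on $\eta$, each column of $\Delta$ satisfies
\begin{equation}\label{eq:step}
\norm{\Delta_j}\le\frac{2\eta R}{\sqrt{nm}}\le32\sqrt\lambda\,\frac sn\le\frac sn .
\end{equation}
In particular $\Fn\Delta\le1$, and by \eqref{eq:conseq} both $W^t$ and $W^{t+1}$ lie in $\cB$.

The assumption on $m\sigma^2$ gives $s\le\sigma/100$. If $\|w_j^t\|\ge\sigma/4$, then $\pi(w)=w-sw/\norm w$ at both ends of the step. Hence $\|\tilde\Delta_j-\Delta_j\|\le2s\norm{\Delta_j}/\|w_j^t\|\le\norm{\Delta_j}/2$. Summing over these neurons and using \eqref{eq:l2} gives $\Fn{\tilde\Delta}\ge\eta\sqrt\lambda\norm{r(t)}/(2n)$. This proves the first part of \eqref{eq:descent}.

Let $J$ be the Jacobian used by GD at time $t$. Let $F_j$ be the set of $i$ on which neuron $j$ changes its activation in this step, with $F_j=\emptyset$ by convention if $\tilde\Delta_j=0$. Since $\pi(w)$ is a nonnegative multiple of $w$,
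\[
\tilde r(t)-\tilde r(t+1)=J\tilde\Delta+e,\qquad|e_i|\le\frac1{\sqrt m}\sum_{j:\,i\in F_j}\|\tilde\Delta_j\| .
\]
If $\tilde\Delta_j\ne0$, then one of $w_j^t,w_j^{t+1}$ has norm greater than $s$; call its direction $u$. By \eqref{eq:step}, every $i\in F_j$ has $|\ip u{x_i}|\le1/n$. So $|F_j|\le C\ell$ by Lemma \ref{lem:sample}(a). Cauchy--Schwarz and \eqref{eq:flips} now give
\[
\norm e^2\le C\gamma\sum_j|F_j|\,\|\tilde\Delta_j\|^2\le C\lambda\ell^{-2}\Fn{\tilde\Delta}^2 .
\]
By \eqref{eq:firm}, $\ip{r(t)}{J\tilde\Delta}=\frac n\eta\ip\Delta{\tilde\Delta}\ge\frac n\eta\Fn{\tilde\Delta}^2$. By \eqref{eq:close}, $\Fn{J^\top(\tilde r(t)-r(t))}\le\sqrt\lambda R/16$. Also $\norm{\tilde r(t+1)-\tilde r(t)}^2\le n\Fn{\tilde\Delta}^2$. Expanding the square, we obtain
\[
\norm{\tilde r(t+1)}^2-\norm{\tilde r(t)}^2\le-\frac{2n}\eta\Fn{\tilde\Delta}^2+\Big(\frac18+\frac C\ell\Big)\sqrt\lambda R\,\Fn{\tilde\Delta}+n\Fn{\tilde\Delta}^2 .
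\]
By the first part of \eqref{eq:descent}, the right side is at most $-(\frac32-\frac C\ell-\eta)\frac n\eta\Fn{\tilde\Delta}^2$. For large $n$ this gives the second part and completes the induction. \qed

\section{Proof of Corollary \ref{cor:iid}}\label{app:iid}

The bounds on $m$ and $\Fn W$ in Theorem \ref{thm:lower}, and the bounds on $\Fn{W^t}$ in Proposition \ref{prop:basic}, do not use the pairing. This gives Corollary \ref{cor:time}(b),(c).

The proof of Theorem \ref{thm:ball} uses only the presence of $m/2$ independent Gaussian neurons, and \eqref{eq:flips} is also unchanged. In Appendices \ref{app:mem} and \ref{app:exact}, the pairing enters only through $r(0)=y$. With independent signs, $\E\norm{\hat y(0)}^2=n/2$. By Markov's inequality, with probability $1-O(1/\ell)$ we have $\norm{r(0)}^2\le n\ell$ for every admissible $y$.

In Appendix \ref{app:mem}, the squared displacement up to time $T$ is then at most $\ell T/2$, which is still inside the ball. The right side of \eqref{eq:avg} is at most $C\ell^{-4}$, which still gives \eqref{eq:mem}. In Appendix \ref{app:exact}, the extra factor $\ell$ in $m$ makes the radius of $\cB$ at least $20\sqrt{n\ell/\lambda}$. The argument then applies as written, with $R\le\sqrt{n\ell}$. \qed

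\end{document}
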